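# ZeroFPR with BFGS directions: superlinear convergence without a symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZeroFPR, the linesearch algorithm of Themelis, Stella and Patrinos for the sum of two nonconvex functions, converges superlinearly with Broyden directions. Its authors found BFGS directions to work better, but left their analysis open because the forward-backward residual has a nonsymmetric Jacobian. We extend the superlinear convergence theorem to BFGS, with the algorithm unchanged and any positive definite initial matrix. We require a coupling bound that holds for all convex problems, and for nonconvex ones with a small stepsize. The asymptotic convergence factor is then controlled by the commutator of the curvatures of the two functions on the active subspace. When this commutator vanishes, as for polyhedral, $\ell_0$ and spherical terms, convergence is superlinear although the Jacobian remains nonsymmetric. Conversely, every nonzero commutator produces merely linearly convergent runs for all small stepsizes, at a rate of the same order as our bound.

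## 1. Introduction

We consider the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x)\tag{1.1}
$$
under the following standing hypotheses.

**Assumption I** (Basic assumption).

1. $f$ is differentiable with $L_f$-Lipschitz gradient;
2. $g$ is proper, closed and prox-bounded with threshold $\gamma_g$;
3. $\operatorname{argmin}\varphi\neq\emptyset$.

Themelis, Stella and Patrinos [18] introduced ZeroFPR to accelerate forward-backward splitting on (1.1) without enlarging its oracle. The method takes quasi-Newton steps on the forward-backward residual $R_\gamma$ and safeguards them with a nonmonotone linesearch on the forward-backward envelope. Their main result concerns runs that converge to a strong local minimum $x^\star$ at which $R_\gamma$ is strictly differentiable. The rate is superlinear if the directions satisfy the Dennis–Moré condition [18, Thm. 5.10]. Broyden directions do so if $R_\gamma$ is also Lipschitz-continuously semidifferentiable [18, Thm. 5.11].

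The best numerical results in [18], however, come from BFGS and its limited-memory version. The superlinear theory of BFGS [5] needs a symmetric Jacobian, and $JR_\gamma(x^\star)$ is generally nonsymmetric even for the lasso. The conclusions of [18] ask why symmetric updates work, and suggest that the reason is the similarity of this Jacobian to a positive definite matrix. Later methods of the same family [17, 1, 3] obtain fast rates by assuming that the directions are superlinear or satisfy the Dennis–Moré condition. We know of no result that verifies either property for BFGS applied to $R_\gamma$.

**Contributions.** Let $S$ be the active subspace at $x^\star$, and let $F_{11}$ and $M$ be the curvatures of $f$ and $g$ on $S$. In Section 3 we associate two numbers with $JR_\gamma(x^\star)$. The *skewness* $\kappa$ vanishes exactly when $F_{11}M=MF_{11}$. The *coupling* $\chi$ is at most $1$ for convex problems and tends to zero with the stepsize $\gamma$.

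- If $\chi<\sqrt2$ and $\kappa=0$, ZeroFPR with BFGS directions converges R-superlinearly. Under mild additional regularity the Dennis–Moré condition holds, the rate is Q-superlinear, and $\|x^k-x^\star\|\le(c/k)^{k/2}$ (Theorem 4.5). For nondegenerate convex problems with polyhedral $g$, this holds from every starting point and for every admissible stepsize (Corollary 4.6).
- If $\chi<\sqrt2$ and $\kappa$ is arbitrary, the root-convergence factor is $O(\kappa)$, with a constant independent of the initialization (Theorem 4.5). In particular it is $O(\gamma)$ as $\gamma\to0$.
- Commutation is exactly the condition needed. For every noncommuting pair, the worst-case factor on the associated quadratic problem is $\Theta(\gamma)$ (Theorem 4.8). So similarity to a positive definite matrix does not suffice. A bound on $\chi$ is also indispensable (Example 4.10).

The same framework gives the Broyden result of [18] under weaker smoothness (Theorem 4.7).

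**Organization of the paper.** Section 2 fixes notation and Section 3 describes the Jacobian of the residual. Section 4 contains the convergence results and the counterexamples. Some proofs are deferred to Appendices A and B.

## 2. Preliminaries

### 2.1. Notation

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_G^2=\langle x,Gx\rangle$. We write $G\succ0$ for a symmetric positive definite matrix. A point $x^\star$ is a *strong local minimum* of $\varphi$ if $\varphi(x)\ge\varphi(x^\star)+c\|x-x^\star\|^2$ near $x^\star$ for some $c>0$.

The *root-convergence factor* of a sequence $x^k\to x^\star$ is $\limsup_k\|x^k-x^\star\|^{1/k}$. Convergence is *R-superlinear* if this factor is zero, and *Q-superlinear* if $\|x^{k+1}-x^\star\|/\|x^k-x^\star\|\to0$.

A nondecreasing function $\omega\ge0$ is *square-Dini* if $\int_0^{t_0}\omega(t)^2\,dt/t<\infty$ for some $t_0>0$. Every Hölder modulus is square-Dini. By comparison with the integral, $\omega(t_k)$ is then square-summable whenever $t_k\to0$ R-linearly.

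### 2.2. Forward-backward iterations and envelope

Throughout, $0<\gamma<\min\{1/L_f,\gamma_g\}$. Writing $g^\gamma$ for the Moreau envelope, the forward-backward operator, residual and envelope are
$$
T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)),\qquad R_\gamma(x)=\tfrac1\gamma(x-T_\gamma(x)),
$$
$$
\varphi_\gamma(x)=f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+g^\gamma(x-\gamma\nabla f(x)).
$$
By [18, Props. 4.2, 4.3 and Thm. 4.4], $\varphi_\gamma$ is finite and continuous, equals $\varphi$ at fixed points of $T_\gamma$, and satisfies
$$
\varphi_\gamma(\bar x)\le\varphi(\bar x)\le\varphi_\gamma(x)-\tfrac{1-\gamma L_f}{2\gamma}\|x-\bar x\|^2\qquad\text{for }\bar x\in T_\gamma(x).\tag{2.1}
$$

## 3. The residual at strong local minima

### 3.1. Second-order properties

**Assumption II.** The point $x^\star$ is a strong local minimum of $\varphi$, and

1. $f$ is $C^2$ around $x^\star$;
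2. $\operatorname{prox}_{\gamma g}$ is single-valued around $z^\star=x^\star-\gamma\nabla f(x^\star)$, maps $z^\star$ to $x^\star$, and is strictly differentiable at $z^\star$ with a symmetric positive semidefinite Jacobian $P$.

Let $S$ be the range of $P$, and define the symmetric operator $M$ on $S$ by $P|_S=(I+\gamma M)^{-1}$. Put $F=\nabla^2f(x^\star)$ and $Q=I-\gamma F\succ0$. Subscripts $1$ and $2$ refer to the decomposition $\mathbb R^n=S\oplus S^\perp$.

**Remark 3.1.** The superlinear results of [18] assume that $\nabla^2f$ is locally Lipschitz, and that $g$ is prox-regular and strictly twice epi-differentiable at $x^\star$ for $-\nabla f(x^\star)$, with second epi-derivative $\langle d,Md\rangle+\delta_S(d)$. Their proofs use $\gamma<\Gamma(x^\star):=\sup\{\gamma':x^\star\in T_{\gamma'}(x^\star)\}$. At a strong local minimum these hypotheses imply Assumption II with the same $S$ and $M$; see [18, Thms. 4.7 and 4.10] and their proofs. In that setting $S$ and $M$ do not depend on $\gamma$.

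The next lemma is essentially contained in [18, §4]. Appendix A gives a proof under Assumption II.

**Lemma 3.2** (Local structure). *Under Assumption II, $T_\gamma$ and $R_\gamma$ are single-valued around $x^\star$ and strictly differentiable at $x^\star$, with*
$$
J:=JR_\gamma(x^\star)=\tfrac1\gamma(I-PQ)=\begin{pmatrix}A&C\\0&\frac1\gamma I\end{pmatrix},\qquad
\begin{aligned}A&=(I+\gamma M)^{-1}(F_{11}+M),\\ C&=(I+\gamma M)^{-1}F_{12}.\end{aligned}\tag{3.1}
$$
*Moreover, $G:=QJ\succ0$, $F_{11}+M\succ0$, the matrix $PQ$ is a strict contraction for $\|\cdot\|_G$, and*
$$
\varphi_\gamma(x)-\varphi(x^\star)=\big(\tfrac12+o(1)\big)\|x-x^\star\|_G^2\qquad\text{as }x\to x^\star.\tag{3.2}
$$

For small $t>0$, let $\omega(t)$ and $\omega_S(t)$ be the smallest nonnegative constants such that
$$
\begin{aligned}
\|R_\gamma(x)-R_\gamma(z)-J(x-z)\|&\le\omega(t)\|x-z\|,\\
\operatorname{dist}(T_\gamma(x)-x^\star,S)&\le\omega_S(t)\|T_\gamma(x)-x^\star\|
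\end{aligned}
$$
for all $x,z$ within distance $t$ of $x^\star$. Strict differentiability says that $\omega(t)\to0$. The semidifferentiability assumed in [18, Thm. 5.11] gives $\omega(t)=O(t)$ [7, Lem. 2.2]. We have $\omega_S(t)=O(t)$ whenever $T_\gamma$ maps a neighborhood of $x^\star$ into a $C^2$ manifold with tangent space $S$ at $x^\star$.

### 3.2. Skewness and coupling

The matrix (3.1) can fail to be symmetric because of $A$ or because of $C$. The two blocks affect BFGS very differently.

**Definition 3.3.** Suppose that $A_s:=\frac12(A+A^\top)\succ0$. The *skewness* and the *coupling* at $x^\star$ are
$$
\kappa=\|A_s^{-1/2}(A-A_s)A_s^{-1/2}\|,\qquad\chi=\sqrt\gamma\,\|A_s^{-1/2}C\|,
$$
where empty blocks have norm zero. We set $D=\operatorname{diag}(A_s,\frac1\gamma I)$ and let $\nu\ge1$ be the square root of the condition number of $D^{-1/2}GD^{-1/2}$.

From (3.1),
$$
A-A^\top=\gamma(I+\gamma M)^{-1}(F_{11}M-MF_{11})(I+\gamma M)^{-1}.\tag{3.3}
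$$
Hence $\kappa=0$ if and only if $F_{11}$ and $M$ commute. The next result, proved in Appendix A, bounds the coupling.

**Proposition 3.4.** *Let Assumption II hold.*

1. *If $F\succeq0$ and $M\succeq0$, in particular if $f$ and $g$ are convex, then $A_s\succ0$ and $\chi\le1$.*
2. *In the setting of Remark 3.1, $A_s\succ0$ for small $\gamma$. As $\gamma\to0$ we have $\chi=O(\sqrt\gamma)$, $\kappa=O(\gamma)$ and $\nu\to1$.*

**Example 3.5** (Zero skewness). Let $x^\star$ be a strong local minimum with $T_\gamma(x^\star)=\{x^\star\}$, and let $\nabla^2f$ be Hölder continuous around it.

(a) Let $g$ be convex and polyhedral, with $-\nabla f(x^\star)\in\operatorname{relint}\partial g(x^\star)$. Let $S^\perp$ be the subspace parallel to $\partial g(x^\star)$. For small $d\in S$ we have $\partial g(x^\star+d)=\partial g(x^\star)$. Thus $\operatorname{prox}_{\gamma g}(z^\star+h)=x^\star+h_1$ for small $h$, and $M=0$.

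(b) Let $g=\lambda\|\cdot\|_0$, or let $g$ be the indicator of $\{\|x\|_0\le m\}$ with $\|x^\star\|_0=m$. Single-valuedness at $z^\star$ excludes ties in the thresholding. The proximal map is therefore a fixed coordinate projection near $z^\star$, and $M=0$.

(c) Let $g$ be the indicator of the unit sphere, or of the unit ball with $\nabla f(x^\star)\ne0$. Near $z^\star$ the proximal map is $z/\|z\|$, so $M$ is a multiple of the identity.

In all three cases Assumption II holds, $F_{11}$ and $M$ commute, and $\omega,\omega_S$ are square-Dini. Yet $J$ is nonsymmetric unless $F_{12}=0$.

## 4. ZeroFPR algorithm

### 4.1. Overview

We study the algorithm of [18] as it stands.

> **ZeroFPR.** Take $\beta,p_{\min}\in(0,1)$, $\sigma\in(0,\gamma\frac{1-\gamma L_f}2)$ and $x^0\in\mathbb R^n$, and set $\bar\Phi_0=\varphi_\gamma(x^0)$. For $k=0,1,\dots$:
>
> 1. Pick $\bar x^k\in T_\gamma(x^k)$ and set $r^k=(x^k-\bar x^k)/\gamma$. Stop if $r^k=0$.
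> 2. Pick a direction $d^k$.
> 3. Set $x^{k+1}=\bar x^k+\tau_kd^k$, where $\tau_k$ is the first of $1,\beta,\beta^2,\dots$ for which $\varphi_\gamma(x^{k+1})\le\bar\Phi_k-\sigma\|r^k\|^2$.
> 4. Set $\bar\Phi_{k+1}=(1-p_k)\bar\Phi_k+p_k\varphi_\gamma(x^{k+1})$ for some $p_k\in[p_{\min},1]$.

By [18, Lem. 5.1 and Thm. 5.6], each linesearch terminates, $\varphi_\gamma(x^k)\le\bar\Phi_k\le\bar\Phi_0$, $r^k\to0$, and all cluster points are fixed points of $T_\gamma$. Together with (2.1) this gives
$$
\varphi_\gamma(\bar x^k+d^k)\le\varphi(\bar x^k)\quad\Longrightarrow\quad\tau_k=1.\tag{4.1}
$$

The quasi-Newton directions are $d^k=-B_k^{-1}\bar r^k$ with $\bar r^k\in R_\gamma(\bar x^k)$. The matrices are updated with $s_k=x^{k+1}-\bar x^k$ and $y_k=r^{k+1}-\bar r^k$. We write the updates of [18] in terms of $B_k$ instead of its inverse.

**BFGS method.** Starting from any $B_0\succ0$, set
$$
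B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^\top}{\langle s_k,y_k\rangle}\tag{4.2}
$$
if $\langle s_k,y_k\rangle>0$, and $B_{k+1}=B_k$ otherwise. All $B_k$ are positive definite.

**Broyden's method.** Starting from any invertible $B_0$, set
$$
B_{k+1}=B_k+\vartheta_k\frac{(y_k-B_ks_k)s_k^\top}{\|s_k\|^2}.\tag{4.3}
$$
Powell's choice of $\vartheta_k$ [12] keeps $B_{k+1}$ invertible and satisfies $|1-\vartheta_k|\le\bar\vartheta$ for a fixed $\bar\vartheta\in(0,1)$.

A run in which some $r^k$ or $\bar r^k$ vanishes has found a fixed point. We disregard such runs.

### 4.2. Connections with other methods

Earlier superlinear results apply BFGS to a symmetric object. This is the Hessian of $\varphi_\gamma$ in [16], whose gradient involves $\nabla^2f$. It is $\nabla^2f$ in [10], where a generalized derivative of the proximal map is also needed, and a symmetric Jacobian in [9]. An untypeset passage in the arXiv source of [18] symmetrizes $R_\gamma$ at the cost of an extra gradient evaluation. The methods in [2, 11, 20] work explicitly with the active manifold or set. For monotone equations without symmetry, [19] proves global convergence of a limited-memory BFGS projection method.

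Our analysis builds on the trace and log-determinant potential of Byrd and Nocedal [5]. Griewank [6] used it to obtain R-superlinear rates under strict differentiability, and it underlies the explicit rates of Rodomanov and Nesterov [15]. The new ingredient is Lemma 4.4, which handles a triangular Jacobian. It applies because ZeroFPR computes its direction *after* a forward-backward step. The vector $B_ks_k=-\tau_k\bar r^k$ is then nearly tangent to $S$, even though $s_k$ need not be.

### 4.3. Convergence results

In this subsection $e^k=x^k-x^\star$ and $\bar e^k=\bar x^k-x^\star$. We also put
$$
\rho_k=\frac{\|e^{k+1}\|_G}{\|e^k\|_G},\qquad\lambda_k=\frac{\|\bar e^k\|_G}{\|e^k\|_G},\qquad q_k=\frac{\|\bar e^k+d^k\|_G}{\|\bar e^k\|_G},\qquad t_k=\max\{\|e^k\|,\|\bar e^k\|,\|e^{k+1}\|\}.
$$

#### 4.3.1. Linear convergence and unit stepsize

The linear rate in [18, Thm. 5.9] requires an eventually monotone linesearch and $\|d^k\|=O(\|r^k\|)$. At a strong local minimum neither is needed. See [8, 13] for related results on averaged nonmonotone rules.

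**Lemma 4.1** (Linear convergence). *Let Assumption II hold and let $x^k\to x^\star$. For arbitrary directions, $t_k\to0$ R-linearly.*

*Proof.* Put $\Delta_k=\bar\Phi_k-\varphi(x^\star)$ and $E_k=\varphi_\gamma(x^k)-\varphi(x^\star)\le\Delta_k$. By (3.2) and invertibility of $J$, there are $c,c'>0$ with $c\|e^k\|^2\le E_k\le c'\|r^k\|^2$ for large $k$. Steps 3 and 4 give
$$
\Delta_k-E_{k+1}\ge\sigma\|r^k\|^2,\qquad\Delta_k-\Delta_{k+1}=p_k(\Delta_k-E_{k+1}).
$$
Hence
$$
\Delta_k-\Delta_{k+2}\ge p_{\min}(\Delta_k-E_{k+1})+p_{\min}\tfrac\sigma{c'}E_{k+1}\ge p_{\min}\min\{1,\tfrac\sigma{c'}\}\Delta_k.
$$
So $\Delta_k$ and $\|e^k\|$ vanish R-linearly. Finally, $\|\bar e^k\|=O(\|e^k\|)$. ∎

**Lemma 4.2** (Unit stepsize). *In the setting of Lemma 4.1, for all large $k$ we have $\lambda_k\le1$ and $\rho_k\le2\lambda_kq_k$, and $\tau_k=1$ whenever $q_k\le\frac12$.*

*Proof.* Since $\bar e^k=PQe^k+o(\|e^k\|)$, Lemma 3.2 gives $\lambda_k\le1$. If $q_k\le\frac12$ and $k$ is large, (3.2) gives $\varphi_\gamma(\bar x^k+d^k)\le\varphi_\gamma(\bar x^k)$. Then $\tau_k=1$ by (2.1) and (4.1), and $\rho_k=\lambda_kq_k$. If $q_k>\frac12$, convexity of the norm gives $\rho_k\le\lambda_k(1-\tau_k+\tau_kq_k)\le2\lambda_kq_k$. ∎

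**Lemma 4.3.** *In the setting of Lemma 4.1, suppose that $\sum_kq_k^2<\infty$. Then $\tau_k=1$ for large $k$, and there is $c>0$ such that*
$$
\frac{\|\bar r^k+Jd^k\|}{\|d^k\|}\to0,\qquad\sum_k\frac{\|e^{k+1}\|^2}{\|e^k\|^2}<\infty,\qquad\|e^k\|\le\Big(\frac ck\Big)^{k/2}\quad(k\ge1).\tag{4.4}
$$
*In particular, the Dennis–Moré condition holds and convergence is Q-superlinear.*

*Proof.* We have $\bar r^k+Jd^k=J(\bar e^k+d^k)+o(\|\bar e^k\|)=o(\|\bar e^k\|)$ and $\|d^k\|_G\ge(1-q_k)\|\bar e^k\|_G$. This proves the first relation. Lemma 4.2 gives the unit stepsize and $\Sigma:=\sum_{k\ge k_0}\rho_k^2<\infty$ for some $k_0$. The arithmetic-geometric mean inequality then gives $\|e^{k_0+m}\|_G\le(\Sigma/m)^{m/2}\|e^{k_0}\|_G$, which implies the last bound. ∎

#### 4.3.2. Superlinear convergence

Fix $\bar\chi\in[1,\sqrt2)$. Define
$$
\mu=1-\tfrac12\bar\chi^2\in(0,\tfrac12],\qquad W=\operatorname{diag}(I,\mu I),\qquad\psi(B)=\operatorname{tr}(WB)-\ln\det(WB).
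$$
For $B\succ0$ the eigenvalues of $WB$ are positive, so $\psi(B)\ge0$. In the next lemma the off-diagonal block $\hat C$ contributes nothing to the error term.

**Lemma 4.4** (BFGS with a triangular matrix). *Let $J_0=\left(\begin{smallmatrix}I&\hat C\\0&I\end{smallmatrix}\right)$ with $\|\hat C\|\le\bar\chi$. Suppose that $B\succ0$, $s\ne0$, $y$ and $\varepsilon\in[0,2]$ satisfy*
$$
\langle s,y\rangle\ge\tfrac14\|s\|^2,\qquad\|y-J_0s\|\le\varepsilon\|s\|,\qquad\|(Bs)_2\|\le\varepsilon\|Bs\|.
$$
*Then the BFGS update $B^+$ of $B$ satisfies*
$$
\ln\Big(1+\frac{\|Bs-s\|^2}{\|Bs\|^2}\Big)\le K\big(\psi(B)-\psi(B^+)\big)+K'\varepsilon^2,
$$
*where $K,K'>0$ depend only on $\bar\chi$.*

*Proof.* The constants $K_i$ below depend only on $\bar\chi$. By homogeneity assume $\|s\|=1$. Let $a=Bs$, and let $\alpha\in[0,\pi/2)$ be the angle between $a$ and $s$. Put
$$
b=\langle s,y\rangle\in[\tfrac14,5],\qquad t=\frac{\|a\|^2}{\langle a,s\rangle},\qquad u=\frac{\cos^2\alpha}b,\qquad h=(1-\mu)\frac{\|a_2\|^2}{\|a\|^2},
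$$
and $\ell(v)=v-1-\ln v\ge0$.

*The change in the potential.* We have $\det B/\det B^+=\langle a,s\rangle/b=tu$. Therefore
$$
\psi(B^+)-\psi(B)=\frac{\langle y,Wy\rangle}b-(1-h)t+\ln(tu)=\frac Zb-\ell(u)-\ell(t)+ht,\tag{4.5}
$$
where
$$
Z=\langle y,Wy\rangle-2b+\cos^2\alpha=\|y-s\|^2-(1-\mu)\|y_2\|^2-\sin^2\alpha.
$$
The second hypothesis gives $\|y-s\|\le\bar\chi\|s_2\|+\varepsilon$ and $\|y_2\|^2\ge\|s_2\|^2-2\varepsilon\|s_2\|$. Since $\bar\chi^2=2(1-\mu)$,
$$
Z\le(1-\mu)\|s_2\|^2+5\varepsilon\|s_2\|+\varepsilon^2-\sin^2\alpha.
$$
Splitting $s$ along $a$ and $a^\perp$, the third hypothesis gives $\|s_2\|\le\sin\alpha+\varepsilon$. Hence
$$
Z\le-\mu\sin^2\alpha+7\varepsilon\sin\alpha+7\varepsilon^2\le-\tfrac\mu2\sin^2\alpha+K_1\varepsilon^2.
$$
The function $v-(1+\mu)\ell(v)$ is bounded above on $(0,\infty)$, and $h\le\min\{1-\mu,\varepsilon^2\}$. Thus $ht\le(1-\mu^2)\ell(t)+K_2\varepsilon^2$. Substituting in (4.5),
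$$
\psi(B^+)-\psi(B)\le-\tfrac\mu{10}\sin^2\alpha-\ell(u)-\mu^2\ell(t)+K_3\varepsilon^2.\tag{4.6}
$$

*The relative error.* Let $\theta=\|a-s\|/\|a\|$. Since $\|a\|=t\cos\alpha$,
$$
\theta^2=(1-1/t)^2+\tan^2\alpha/t^2.
$$
Using $1/t^2\le2+2(1-1/t)^2$ and $1+2\tan^2\alpha\le\cos^{-4}\alpha$, we get
$$
\ln(1+\theta^2)\le\ln\big(1+(1-1/t)^2\big)-2\ln\cos^2\alpha.
$$
The first term is at most $K_4\ell(t)$. Indeed, its ratio to $\ell(t)$ is continuous for $t\neq1$, with limits $2$, $2$ and $0$ at $t=0$, $1$ and $\infty$.

For the second term, if $\sin^2\alpha\le\frac12$ then $-\ln\cos^2\alpha\le2\sin^2\alpha$. Otherwise,
$$
-\ln\cos^2\alpha=-\ln u-\ln b\le\ell(u)+1+\ln4\le\ell(u)+5\sin^2\alpha.
$$
So $\ln(1+\theta^2)\le K_5\big(\sin^2\alpha+\ell(u)+\ell(t)\big)$, and (4.6) concludes the proof. ∎

We can now prove the main result.

**Theorem 4.5** (Superlinear convergence with BFGS directions). *Let Assumption II hold at $x^\star$, with $A_s\succ0$ and $\chi<\sqrt2$. Consider ZeroFPR with the BFGS directions (4.2) and any $B_0\succ0$, and suppose that $x^k\to x^\star$.*

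1. *There is a constant $K_\chi$, depending only on $\max\{\chi,1\}$, such that*
$$
\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le K_\chi\,\nu\,\kappa.
$$
2. *If $F_{11}M=MF_{11}$, convergence is R-superlinear.*
3. *If $F_{11}M=MF_{11}$ and $\omega,\omega_S$ are square-Dini, then $\tau_k=1$ for large $k$ and (4.4) holds. In particular, convergence is Q-superlinear.*

*Proof.* Put $\bar\chi=\max\{\chi,1\}$. We may assume $\kappa\le1$, since a root-convergence factor never exceeds $1$.

*Step 1: rescaling.* Omitting the index $k$ on vectors, let
$$
\hat e=D^{1/2}\bar e^k,\quad\hat d=D^{1/2}d^k,\quad\hat s=\tau_k\hat d,\quad\hat r=D^{-1/2}\bar r^k,\quad\hat y=D^{-1/2}y_k,
$$
and $\hat B_k=D^{-1/2}B_kD^{-1/2}$. Then $\hat B_k\hat d=-\hat r$, and $\hat B_k$ follows (4.2) with the pair $(\hat s,\hat y)$. The rescaled Jacobian is
$$
\hat J=D^{-1/2}JD^{-1/2}=\begin{pmatrix}I+\Omega&\hat C\\0&I\end{pmatrix},\qquad\Omega^\top=-\Omega,\quad\|\Omega\|=\kappa,\quad\|\hat C\|=\chi.
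$$
Consequently $\langle v,\hat Jv\rangle\ge(1-\chi/2)\|v\|^2\ge0.29\|v\|^2$ for all $v$. With $\delta_k=\|D^{-1}\|\omega(t_k)\to0$ we have
$$
\|\hat y-\hat J\hat s\|\le\delta_k\|\hat s\|,\qquad\|\hat r-\hat J\hat e\|\le\delta_k\|\hat e\|.
$$
Choose $k_0$ such that $\delta_k\le0.04$ and Lemma 4.2 applies for all $k\ge k_0$. For these $k$,
$$
\langle\hat s,\hat y\rangle\ge\tfrac14\|\hat s\|^2,\qquad\tfrac14\|\hat e\|\le\|\hat r\|\le4\|\hat e\|.
$$
In particular, no further update is skipped.

*Step 2: summing the potential.* Define
$$
\eta_k=\frac{\|\hat e_2\|}{\|\hat e\|}\le1,\qquad\varepsilon_k=\min\{2,\ \kappa+4(\eta_k+\delta_k)\}.
$$
Since $(\hat J\hat e)_2=\hat e_2$, we have $\|\hat r_2\|\le(\eta_k+\delta_k)\|\hat e\|$. Also $\|\hat r-\hat e\|\le(\kappa+\chi\eta_k+\delta_k)\|\hat e\|$. It follows that
$$
\|\hat y-J_0\hat s\|\le\varepsilon_k\|\hat s\|,\qquad\|\hat r_2\|\le\varepsilon_k\|\hat r\|,\qquad\|\hat r-\hat e\|\le2\varepsilon_k\|\hat e\|.
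$$
Thus Lemma 4.4 applies, with relative error $\theta_k=\|\hat r+\hat d\|/\|\hat r\|$.

The triangle inequality gives $\|\hat e+\hat d\|\le(4\theta_k+2\varepsilon_k)\|\hat e\|$, so $q_k\le\nu(4\theta_k+2\varepsilon_k)$. Hence
$$
\ln(1+q_k^2/\nu^2)\le32\ln(1+\theta_k^2)+8\varepsilon_k^2.
$$
Summing, and using $\psi\ge0$, we obtain for all $m\ge1$
$$
\sum_{k=k_0}^{k_0+m-1}\ln\Big(1+\frac{q_k^2}{\nu^2}\Big)\le K\Big(\psi(\hat B_{k_0})+\sum_{k=k_0}^{k_0+m-1}(\kappa^2+\eta_k^2+\delta_k^2)\Big),\tag{4.7}
$$
with a new constant $K$ depending only on $\bar\chi$.

*Step 3: proof of claim 3.* By equivalence of norms, $\eta_k=O(\omega_S(t_k))$. Lemma 4.1 and the square-Dini property make $\eta_k$ and $\delta_k$ square-summable. Since $\kappa=0$, (4.7) gives $\sum_kq_k^2<\infty$, and Lemma 4.3 applies.

*Step 4: proof of claims 1 and 2.* Now $\eta_k$ need not tend to zero. However, $\bar e^k=PQe^k+o(\|e^k\|)$ and $PQe^k\in S$, so
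$$
\eta_k\lambda_k=O\big(\|\bar e^k_2\|/\|e^k\|\big)\to0.\tag{4.8}
$$
Write $\mathrm{AM}_m$ and $\mathrm{GM}_m$ for the arithmetic and geometric means over $k_0\le k<k_0+m$. The root-convergence factor is $\varrho=\limsup_m\mathrm{GM}_m(\rho_k)$. Pass to a subsequence of $m$ along which $\mathrm{GM}_m(\rho_k)\to\varrho$ and $\mathrm{AM}_m(\eta_k^2)\to N\in[0,1]$.

Jensen's inequality for the convex function $v\mapsto\ln(1+\exp v)$ gives
$$
\ln\big(1+\mathrm{GM}_m(q_k^2/\nu^2)\big)\le\mathrm{AM}_m\big(\ln(1+q_k^2/\nu^2)\big).
$$
By (4.7) and Lemma 4.2, along the subsequence,
$$
\varrho\le2\nu\sqrt{\exp\big(K(\kappa^2+N)\big)-1}\ \limsup_m\mathrm{GM}_m(\lambda_k).
$$
If $N=0$, then $\lambda_k\le1$ and $\kappa\le1$ yield $\varrho\le2\exp(K/2)\,\nu\kappa$.

If $N>0$, the indices with $\eta_k^2\ge N/2$ eventually make up a fraction at least $N/4$ of the averaging range. Along these indices $\lambda_k\to0$ by (4.8), and $\lambda_k\le1$ at the others. So $\mathrm{GM}_m(\lambda_k)\to0$ and $\varrho=0$.

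This proves claim 1. Claim 2 follows from (3.3). ∎

By Proposition 3.4, the hypotheses on $A_s$ and $\chi$ hold for every problem covered by [18, Thm. 5.10] once $\gamma$ is small. For convex $f$ and the terms in Example 3.5(a) and (b), they impose no further restriction on $\gamma$. In the convex polyhedral case, convergence of the iterates need not be assumed either.

**Corollary 4.6** (Convex problems with a polyhedral term). *Let $f$ be convex with a locally Hölder Hessian, and let $g$ be convex and polyhedral. Suppose that $\varphi$ has a strong local minimum $x^\star$ with $-\nabla f(x^\star)\in\operatorname{relint}\partial g(x^\star)$. Then ZeroFPR with BFGS directions converges to $x^\star$ and satisfies (4.4), for every $x^0$, every $B_0\succ0$, every $\gamma<1/L_f$ and all admissible linesearch parameters.*

*Proof.* By convexity, $x^\star$ is the only minimizer and the only fixed point of $T_\gamma$, and $\varphi$ is level bounded. Since $\varphi(\bar x^k)\le\bar\Phi_0$ and $r^k\to0$, the iterates are bounded. Their cluster points are fixed points, so $x^k\to x^\star$. Apply Example 3.5(a), Proposition 3.4(1) and Theorem 4.5(3). ∎

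Combined with the classical Frobenius-norm argument of Broyden, Dennis and Moré [4], our first three lemmas also weaken the requirement $\omega(t)=O(t)$ behind [18, Thm. 5.11].

**Theorem 4.7** (Superlinear convergence with Broyden directions). *Let Assumption II hold with $\omega$ square-Dini. If ZeroFPR with the directions (4.3) converges to $x^\star$, then $\tau_k=1$ for large $k$ and (4.4) holds.*

*Proof.* Let $X_k=B_k-J$ and $v=s_k/\|s_k\|$, and put $\zeta_k=\|X_kv\|=\|\bar r^k+Jd^k\|/\|d^k\|$. The matrices $X_{k+1}$ and $X_k$ agree on $v^\perp$, and $\|X_{k+1}v\|\le\bar\vartheta\zeta_k+2\omega(t_k)$ for large $k$. Hence
$$
\|X_{k+1}\|_F^2\le\|X_k\|_F^2-(1-\bar\vartheta)\zeta_k^2+\frac{4\omega(t_k)^2}{1-\bar\vartheta}.
$$
By Lemma 4.1, $\omega(t_k)$ is square-summable, and therefore so is $\zeta_k$. Moreover,
$$
\|\bar e^k+d^k\|\le\|J^{-1}\|\big(\zeta_k\|d^k\|+\omega(t_k)\|\bar e^k\|\big),\qquad\|d^k\|\le\|\bar e^k+d^k\|+\|\bar e^k\|.
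$$
Thus $q_k=O(\zeta_k+\omega(t_k))$, and Lemma 4.3 applies. ∎

### 4.4. Tightness of the assumptions

For small stepsizes, no condition on $(F,M,S)$ weaker than commutation can guarantee superlinear convergence of BFGS.

**Theorem 4.8** (Necessity of commutation). *Let $F$ be symmetric, $S$ a subspace, and $M$ symmetric on $S$. Suppose that $F_{11}+M\succ0$ and $F_{11}M\ne MF_{11}$. Consider*
$$
f(x)=\tfrac12\langle x,Fx\rangle,\qquad g(x)=\tfrac12\langle x_1,Mx_1\rangle+\delta_S(x).
$$
*There are $c,c',\bar\gamma>0$ such that, for every $\gamma<\bar\gamma$ and all admissible linesearch parameters, ZeroFPR with BFGS directions has the following properties.*

1. *Every run converges to $0$ with root-convergence factor at most $c'\gamma$.*
2. *For some $x^0$ and $B_0\succ0$, all stepsizes equal $1$, no update is skipped, and the root-convergence factor is at least $c\gamma$.*

*Proof.* See Appendix B. ∎

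Linear convergence also occurs with the standard initialization $B_0=I$.

**Example 4.9** (Nonzero skewness). In the problem of Theorem 4.8 take $S=\mathbb R^2$, $\gamma=\frac13$ and
$$
F=\frac34\begin{pmatrix}1&\sqrt2\\\sqrt2&3\end{pmatrix},\qquad M=\frac38\begin{pmatrix}4&-3\sqrt2\\-3\sqrt2&-5\end{pmatrix}.
$$
Then $L_f=\frac34(2+\sqrt3)<3$ and $I+\gamma M\succ0$, so $\gamma$ is admissible. Moreover,
$$
F+M=\frac38\begin{pmatrix}6&-\sqrt2\\-\sqrt2&1\end{pmatrix},\qquad J=\begin{pmatrix}2&0\\\sqrt2&1\end{pmatrix},\qquad G=\frac14\begin{pmatrix}4&-\sqrt2\\-\sqrt2&1\end{pmatrix}.
$$
Thus $\varphi$ is strongly convex, $A_s\succ0$ and $\chi=0$. Starting from $x^0=(3,0)$ and $B_0=I$, unit steps give
$$
\bar x^0=(1,-\sqrt2),\quad d^0=(-2,0),\quad x^1=(-1,-\sqrt2),\quad B_1=\begin{pmatrix}2&\sqrt2\\\sqrt2&2\end{pmatrix},
$$
$$
\bar x^1=\tfrac13x^1,\quad d^1=(0,\tfrac{\sqrt2}3),\quad x^2=(-\tfrac13,0),\quad B_2=I.
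$$
Both steps are accepted by (4.1), because $\varphi_\gamma(x^1)=\frac14<\frac94=\varphi(\bar x^0)$ and $\varphi_\gamma(x^2)=\frac1{18}<\frac1{12}=\varphi(\bar x^1)$. By homogeneity, $x^{k+2}=-x^k/9$ for all $k$.

**Example 4.10** (Large coupling). Let $f(x)=\frac1{32}x_1^2+\frac12x_1x_2$, $g=\delta_{\{x_2=0\}}$ and $\gamma=1<1/L_f$. Then $\kappa=0$ and $\chi=2$. The Jacobian and our initial matrix are
$$
J=\begin{pmatrix}1/16&1/2\\0&1\end{pmatrix},\qquad B_0^{-1}=\begin{pmatrix}4&-1\\-1&1\end{pmatrix}.
$$
If $B_k=B_0$ and $\bar x^k=(t,0)$, then $d^k=-\frac t{16}(4,-1)$ and $\langle d^k,Jd^k\rangle=0$. So every update is skipped, and
$$
\bar x^{k+1}=\big(\tfrac{15}{16}-\tfrac{17}{64}\tau_k\big)\bar x^k.
$$
For $\bar x^0\neq0$, convergence is linear with factor at least $43/64$.

## 5. Conclusions

The superlinear convergence theorem of ZeroFPR extends to its unmodified BFGS directions. When $\chi<\sqrt2$, the forward-backward step that precedes each direction neutralizes the off-diagonal block of the Jacobian. Only the commutator of the curvatures of $f$ and $g$ on the active subspace can then prevent superlinear convergence. For small stepsizes, the worst-case root-convergence factor is zero when this commutator vanishes and of order $\gamma$ otherwise.

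Some questions remain. We have not settled the range $\sqrt2\le\chi<2$, which concerns only nonconvex problems. Theorem 4.8 is a worst-case statement and does not say whether linear runs are typical. Limited-memory BFGS is not covered.

## Appendix A. Proofs of Section 3

**Proof of Lemma 3.2.** Strict differentiability and (3.1) follow from the chain rule. Wherever the proximal map is single-valued, $g^\gamma$ is differentiable with $\nabla g^\gamma(z)=(z-\operatorname{prox}_{\gamma g}(z))/\gamma$ [14, Ex. 10.32 and Thm. 9.18]. So near $x^\star$,
$$
\nabla\varphi_\gamma(x)=(I-\gamma\nabla^2f(x))R_\gamma(x)=G(x-x^\star)+o(\|x-x^\star\|),
$$
and $G=(Q-QPQ)/\gamma$ is symmetric. By (2.1) and strong minimality, there is $c>0$ such that, near $x^\star$,
$$
\varphi_\gamma(x)-\varphi(x^\star)\ge c\big(\|T_\gamma(x)-x^\star\|^2+\|x-T_\gamma(x)\|^2\big)\ge\tfrac c2\|x-x^\star\|^2.
$$
This gives $G\succ0$ and (3.2).

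It follows that $J=Q^{-1}G$ is self-adjoint for the $G$ inner product and has positive eigenvalues. The eigenvalues of $PQ=I-\gamma J$ are nonnegative because $P\succeq0$ and $Q\succ0$. They therefore lie in $[0,1)$, so $PQ$ is a strict contraction for $\|\cdot\|_G$.

Finally, the diagonal block $A$ of $J$ has positive eigenvalues. It is similar to $(I+\gamma M)^{-1/2}(F_{11}+M)(I+\gamma M)^{-1/2}$, so $F_{11}+M\succ0$. ∎

**Proof of Proposition 3.4.** (1) Here $0\preceq P\preceq I$ and $0\prec Q\preceq I$. The usual estimate for a composition of firmly nonexpansive maps gives
$$
\|s\|^2\ge\|PQs\|^2+\|Qs-PQs\|^2+\|s-Qs\|^2\ge\|PQs\|^2+\tfrac12\|s-PQs\|^2.
$$
Equivalently, $\langle s,Js\rangle\ge\frac{3\gamma}4\|Js\|^2$. Taking $s\in S$ shows that $A_s\succ0$. Since $(Js)_2=s_2/\gamma$, we also get
$$
\langle s_1,A_ss_1\rangle+\langle s_1,Cs_2\rangle+\tfrac1{4\gamma}\|s_2\|^2\ge0\qquad\text{for all }s,
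$$
which is equivalent to $\chi\le1$.

(2) We have $A=F_{11}+M+O(\gamma)$ and $C=O(1)$, which gives the claims on $A_s$, $\chi$ and $\kappa$. From $G=J-\gamma FJ$ we get $G_{11}=A_s+O(\gamma)$, $G_{21}=G_{12}^\top=O(\gamma)$ and $G_{22}=\frac1\gamma I+O(1)$. Hence $D^{-1/2}GD^{-1/2}\to I$. ∎

## Appendix B. Proof of Theorem 4.8

For small $\gamma$ the proximal map is linear, $R_\gamma(x)=Jx$ and $\varphi_\gamma(x)=\frac12\|x\|_G^2$. Since $r^k\to0$, every run converges to $0$. Claim 1 follows from Theorem 4.5(1) and Proposition 3.4(2).

We now prove claim 2. All implied constants depend only on $(F,M,S)$.

*Step 1: reduction to a plane.* The operator $A$ has an eigenbasis $(v_i)$ that is orthonormal for the inner product defined by $I+\gamma M$. By (3.3), $\|A-A^\top\|=\Theta(\gamma)$. So for each small $\gamma$ some pair satisfies $|\langle v_i,(A-A^\top)v_j\rangle|=\Theta(\gamma)$.

The plane $V=\operatorname{span}\{v_i,v_j\}\subseteq S$ is invariant under $J$. If $x^0\in V$ and $B_0V=V$, then all iterates stay in $V$, and $B_k|_V$ follows the BFGS recursion on $V$. We take $B_0=I$ on $V^\perp$.

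The symmetric part of $J|_V$ and its inverse are bounded uniformly in $\gamma$. Rescale $V$ by this symmetric part, as in Step 1 of the proof of Theorem 4.5. In a suitable orthonormal basis, and keeping the same symbols,
$$
J=\begin{pmatrix}1&-\epsilon\\\epsilon&1\end{pmatrix},\qquad0<\epsilon=\Theta(\gamma).
$$
Moreover $T_\gamma=I+O(\epsilon)$ and $\varphi_\gamma(x)=\frac12(1+O(\epsilon))\|x\|^2$ on $V$.

*Step 2: one iteration.* For a unit vector $u$, let $u^\perp$ be its rotation by $\pi/2$. Every symmetric $B$ with $Bu=Ju$ has the form
$$
B=J+2\epsilon\,(u+\xi u^\perp)(u^\perp)^\top,\qquad\text{where }\langle u^\perp,Bu^\perp\rangle=1+2\epsilon\xi.
$$
We say that an iteration is in *state* $(u,z,\xi)$ if its matrix has this form and its direction $d$ is a nonzero multiple of
$$
v=\frac{zu+u^\perp}{\sqrt{1+z^2}}.
$$
Suppose that $|z|,|\xi|\le\frac12$. Then $B=I+O(\epsilon)\succ0$. Since $\bar x=-J^{-1}Bd$,
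$$
\bar x+d=-2\epsilon\,\langle u^\perp,d\rangle\,J^{-1}(u+\xi u^\perp).\tag{B.1}
$$
Thus
$$
\frac{\|\bar x+d\|}{\|\bar x\|}=2\epsilon\sqrt{\frac{1+\xi^2}{1+z^2}}\,\big(1+O(\epsilon)\big).
$$
For small $\gamma$ the unit step is therefore accepted, by (2.1) and (4.1). The next point $\bar x^+=T_\gamma(\bar x+d)$ satisfies
$$
\|\bar x^+\|\ge\epsilon\|\bar x\|.\tag{B.2}
$$

Since $\langle v,Jv\rangle=1$, the update is performed and $B^+v=Jv$. We take $u^+=v$, so that $v^\perp=(zu^\perp-u)/\sqrt{1+z^2}$. Both $\langle v^\perp,Bv\rangle$ and $\langle v^\perp,Jv\rangle$ are $O(\epsilon)$. Hence (4.2) gives
$$
\langle v^\perp,B^+v^\perp\rangle=\langle v^\perp,Bv^\perp\rangle+O(\epsilon^2)=1+2\epsilon\,\frac{z(z\xi-1)}{1+z^2}+O(\epsilon^2).
$$
By (B.1), the next direction $-(B^+)^{-1}JT_\gamma(\bar x+d)$ is a nonzero multiple of $u+\xi u^\perp+O(\epsilon)$. The coordinates of $u+\xi u^\perp$ in the basis $(v,v^\perp)$ are $(z+\xi,\ z\xi-1)/\sqrt{1+z^2}$. So the next state is well defined, depends continuously on the current one, and satisfies
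$$
z^+=\frac{z+\xi}{z\xi-1}+O(\epsilon),\qquad\xi^+=\frac{z(z\xi-1)}{1+z^2}+O(\epsilon),\tag{B.3}
$$
uniformly in $u$.

*Step 3: an orbit that stays in range.* We use a shooting argument. Let $\Lambda=(1+\sqrt5)/2$, $a=\Lambda z+\xi$ and $b=z-\Lambda\xi$. The linear part of (B.3) is $(z,\xi)\mapsto(-z-\xi,-z)$, so
$$
a^+=-\Lambda a+O(a^2+b^2+\epsilon),\qquad b^+=b/\Lambda+O(a^2+b^2+\epsilon).
$$
Choose first $h>0$ and then $\bar\gamma$ so small that, on the box $|a|,|b|\le h$, we have $|z|,|\xi|\le\frac12$ and both remainders are at most $h/4$ in absolute value. For a state in the box,
$$
|b^+|\le h,\qquad a=h\ \Rightarrow\ a^+<-h,\qquad a=-h\ \Rightarrow\ a^+>h.\tag{B.4}
$$

Fix $u_0$, set $b_0=0$, and let $a_0$ range over $I_0=[-h,h]$. Each such state determines $B_0$ and $v_0$, and is realized by $x^0=-T_\gamma^{-1}J^{-1}B_0v_0$.

We construct nested compact intervals $I_k$ with two properties:

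- for $a_0\in I_k$, the states up to index $k$ lie in the box and depend continuously on $a_0$;
- $a_k$ equals $h$ at one endpoint of $I_k$ and $-h$ at the other.

The interval $I_0$ has both. Given $I_k$, (B.4) shows that $|b_{k+1}|\le h$ on $I_k$. It also shows that the continuous function $a_{k+1}$ is above $h$ at one endpoint and below $-h$ at the other. Hence there is a compact subinterval $I_{k+1}$ on which $|a_{k+1}|\le h$, with the values $h$ and $-h$ at its endpoints.

For $a_0\in\bigcap_kI_k$ every state lies in the box. All unit steps are then accepted and all updates are performed. By (B.2), $\|\bar x^k\|\ge\epsilon^k\|\bar x^0\|$. Since $\bar x^k=T_\gamma x^k$, the root-convergence factor of $(x^k)$ is at least $\epsilon=\Theta(\gamma)$. ∎
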